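# Online Learning with Strategic Forecasters in the Extensive Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known no-regret guarantees for forward-looking strategic forecasters assume that nobody reacts to a rival. Frongillo, Gomez, Thilagar and Waggoner conjectured that their guarantee survives without this assumption. We disprove the conjecture, and give an instance on which publishing the learner's forecasts forces linear regret, for every algorithm and in every Nash equilibrium. We then show that learning is possible when reports are confidential, even if all selections and outcomes are public. For $n$ Bayesian forecasters with arbitrary private information about arbitrarily correlated events, we obtain regret $O(T^{5/6}\log^{2/3} n)$ in every Nash equilibrium. For forecasters whose beliefs may be wrong, we obtain regret $O(T^{3/4}\log(nT))$ under the logarithmic score, on every outcome sequence and for all undominated contingent plans. Our methods also give accurate competitions with live leaderboards.

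## 1 Introduction

In prediction with expert advice, a learner follows one of $n$ forecasters in each of $T$ rounds. Forecasters who want to be followed may misreport, so the learner should compete with their beliefs. Roughgarden and Schrijvers [2017] introduced this problem, and Freeman et al. [2020] solved it for experts who look one round ahead. For experts who look further, Frongillo et al. [2021] proved that Multiplicative Weights is approximately truthful and has regret $O(\sqrt{T\log n})$. Komiyama et al. [2025] obtained exact truthfulness with regret $\tilde O(\sqrt{Tn})$, building on the ELF mechanism of Witkowski et al. [2023].

In both forward-looking results, an expert believes that the events are independent and that her rivals will not respond to what she does. Frongillo et al. [2023] allow limited correlation, but only in one-shot competitions. Yet experts who meet repeatedly can learn from each other, threaten each other, and take turns. Frongillo et al. [2021, §7] left this extensive-form game open, and conjectured that their approximate truthfulness results extend to it.

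We show that learnability in this game depends on whether the reports are published. If they are, the conjecture is false (§3.1). No other algorithm can repair it: on one fixed instance with two Bayesian experts, every algorithm has linear regret in every equilibrium (§3.2).

Our main results concern confidential reports. The experts still see every outcome and every selection, and may condition on them in any way. We treat both standard models of beliefs.

- For **Bayesian experts**, we give an algorithm with regret $O(T^{5/6}\log^{2/3}n)$ in every Nash equilibrium (§4). The joint distribution of signals and outcomes is arbitrary, and the algorithm does not know it.
- For **experts with immutable beliefs**, which may be wrong and may depend on past outcomes, we give an approximately truthful algorithm with regret $O(T^{3/4}\log(nT))$ on every outcome sequence (§5). We assume only undominated plans. This result uses the logarithmic score and beliefs bounded away from $0$ and $1$.

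We also show that a competition with a live leaderboard picks a near-optimal forecaster in every equilibrium (§6).

Both algorithms rest on one principle: *rivals can notice an improvement in an expert's score only by seeing her selected.* We arrange that this selection outweighs the punishment that may follow. For Bayesian experts this holds in aggregate, because the payoffs they can each secure through honesty add up to almost the whole prize. For immutable beliefs, a small bonus for the incumbent makes it hold against every plan of the rivals.

Closely related questions arise for strategic bandit arms. Braverman et al. [2019] show that arms can collude against low-regret algorithms. Kleine Buening et al. [2024] bound regret in every equilibrium for arms that maximize their selection counts, assuming stochastic linear rewards. Pai et al. [2016] limit threats in repeated games whose public signals barely depend on any one player. Our selections must depend strongly on individual reports.

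To our knowledge, these are the first no-regret guarantees for forward-looking forecasters that allow reacting rivals and general dependence among events. They are weaker in $T$ than the $\sqrt T$ bounds for the restricted models, and we do not know the optimal exponents.

## 2 Model and Preliminaries

There are $n\ge2$ experts. In round $t\le T$, the algorithm announces a selection $I_t\in[n]$, based on earlier reports, earlier outcomes and its own coins. Each expert $i$ then submits a report $r_{it}\in[0,1]$, and the outcome $y_t\in\{0,1\}$ is announced. Play does not affect the outcomes.

As in Frongillo et al. [2021], there is one further selection $I_{T+1}$. An expert's utility is the number of times she is selected. Reports are **confidential** if only the algorithm sees them, and **published** if they are announced after each round.

Given a scoring rule $S$ and beliefs $\hat p_{it}$, the regret is
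$$\mathrm{Reg}=\mathbb E\Big[\max_i\sum_{t=1}^T S(\hat p_{it},y_t)-\sum_{t=1}^T S(r_{I_t,t},y_t)\Big].$$
Except in §5, we use the quadratic score $S(r,y)=1-(r-y)^2$.

### 2.1 Beliefs and solution concepts

**Bayesian experts.** Before reporting in round $t$, expert $i$ receives a private signal. The *state* consists of all signals and outcomes. It has an arbitrary finitely supported distribution, known to the experts. A strategy maps an expert's observations and a private random seed to reports.

Her belief $\hat p_{it}$ is the conditional probability of $y_t=1$ given everything she has observed, under the profile being played. Her *private forecast* $p_{it}$ conditions only on her signals so far and on past outcomes. We call reporting $p_{it}$ *honest*.

Our results for this model also hold when reports are restricted to a finite set containing the private forecasts. In that case a Nash equilibrium is guaranteed to exist.

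**Immutable beliefs.** Expert $i$ has a probability $p_{it}=\hat p_{it}$ for each round, which may be any function of past outcomes. She evaluates plans under the resulting distribution $P_i$ on $\{0,1\}^T$. The actual outcomes are an arbitrary fixed sequence.

A *plan* maps public histories to reports. It is *undominated* if no other plan gives strictly greater expected utility against every profile of rival plans.

### 2.2 Multiplicative Weights

For $\eta>0$ and $x\in\mathbb R^n$, let $\pi_i(x)=e^{\eta x_i}/\sum_j e^{\eta x_j}$. Multiplicative Weights samples from $\pi$ applied to the cumulative scores. We use two standard facts.

First, for any $g_1,\dots,g_K\in[0,B]^n$ [Cesa-Bianchi and Lugosi 2006, Theorem 2.2],
$$\max_i\sum_k g_{ki}-\sum_k\big\langle\pi(g_1+\dots+g_{k-1}),\,g_k\big\rangle\le\frac{\ln n}{\eta}+\frac{\eta KB^2}{8}.\tag{1}$$

Second, let $Z_1,\dots,Z_n$ be independent Gumbel variables, with $\Pr[Z_i\le z]=\exp(-e^{-\eta z})$. Then $\arg\max_i(x_i+Z_i)$ has law $\pi(x)$, and
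$$\mathbb E\max_i(x_i+Z_i)=\frac1\eta\ln\sum_i e^{\eta x_i}+\mathbb EZ_1.\tag{2}$$

### 2.3 Misreports gain little score

A forecast rarely beats the correct posterior by much. Versions of this fact underlie competitive optimality [Bell and Cover 1980] and comparative testing of experts [Al-Najjar and Weinstein 2008].

**Lemma 1.** *Let $(\mathcal F_t)$ be a filtration in which $y_t$ is $\mathcal F_{t+1}$-measurable. Let $p_t=\Pr[y_t=1\mid\mathcal F_t]$, and let $r_t$ be $\mathcal F_t$-measurable. If $X$ is the sum of $S(r_t,y_t)-S(p_t,y_t)$ over a fixed interval of rounds, then $\mathbb Ee^{2X}\le1$.*

*Proof.* With $d=r_t-p_t$, the summand is $2d(y_t-p_t)-d^2$. Hoeffding's lemma gives $\mathbb E[e^{4d(y_t-p_t)}\mid\mathcal F_t]\le e^{2d^2}$. Apply this round by round. ∎

Announcements can tell a Bayesian expert about her rivals' signals. We control this by counting transcripts, as in adaptive data analysis [Dwork et al. 2015; Blum and Hardt 2015].

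Suppose that, apart from the outcomes, at most $M$ sequences of announcements are possible. Fix a strategy profile, and let $r^z_{jt}$ be the report that $j$ would make if the sequence were $z$. Define the *luck* of the profile as
$$\Lambda=\max_{j,\;z,\;0\le s\le t\le T}\ \sum_{u=s+1}^t\big(S(r^z_{ju},y_u)-S(p_{ju},y_u)\big)\ \ge0.$$
It depends only on the state and the seeds. It bounds what $j$ can gain over honesty, however her rivals deviate.

**Lemma 2.** $\mathbb E\Lambda\le\frac12\ln\big(nM(T+1)^2\big)$.

*Proof.* For fixed $z$, the report $r^z_{jt}$ depends only on $j$'s seed, her signals so far, and past outcomes. So Lemma 1 applies to every term of the maximum, and $\mathbb Ee^{2\Lambda}\le nM(T+1)^2$. Now use Jensen's inequality. ∎

## 3 Lower Bounds for Published Reports

### 3.1 The conjecture fails

Frongillo et al. [2021] conjecture that undominated reports stay within $O(\eta)$ of beliefs when plans may depend on rivals' earlier reports. A trigger strategy refutes this in their own model.

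**Proposition 1.** *Let $T$ be even and $8/T\le\eta\le1$. Consider two experts with immutable beliefs $p_{1t}=1$ and $p_{2t}=0$, with all reports published. Multiplicative Weights has a Nash equilibrium in which both report $1/2$ in the first $T/2$ rounds. On the all-ones sequence, its regret is at least $T/8$.*

*Proof.* Let $\tau_i$ report $1/2$ in the first half and $p_{it}$ in the second. The exception is that, once the rival reports anything but $1/2$ in the first half, $\tau_i$ reports the rival's belief forever.

Consider a first-half history with no deviation, so that the scores are tied. Measure an expert's continuation utility relative to receiving half of the remaining selections.

If she complies, she expects leads $1,2,\dots,T/2$ in the second half. This is worth at least
$$T/4-\sum_{s\ge1}e^{-\eta s}\ \ge\ T/4-1/\eta\ \ge\ T/8.$$
If she deviates in the first half, she expects her lead never to exceed $1/4$. This is worth at most $\eta T/16<T/8$.

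In the second half her rival does not react, so reporting her belief is optimal. Hence $(\tau_1,\tau_2)$ is an equilibrium. On the all-ones sequence, expert 1's beliefs are perfect, while the learner loses $1/4$ in every first-half round. ∎

Equilibrium plans are undominated. The counterexample also survives if we require plans to be undominated after *every* history. To see this, replace each $\tau_i$ by a plan that best responds to $\tau_{3-i}$ after every history. Such a plan exists by backward induction, since only the reports $1/2$ and $p_{it}$ are worth considering. By the strict inequality above, play in the first half is unchanged.

### 3.2 Every algorithm fails

Publication causes a second problem, which needs no threats. An expert will hide information that is more useful to a rival than to herself, much as traders with complementary signals do in prediction markets [Chen et al. 2010].

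**Theorem 1.** *For every even $T$ there is an instance with two Bayesian experts with the following property. If at least the selected reports $r_{I_t,t}$ are published, then every algorithm has $\mathrm{Reg}\ge T/300000-1$ in every Nash equilibrium.*

*Proof.* Write $Y_t=2y_t-1$, and identify a forecast $r$ with $x=2r-1$. Then $4S=3+G$, where $G=2xY_t-x^2\le1$ is the *gain*. If $Y_t$ has conditional mean $m$, the expected gain is $m^2-(x-m)^2$. We measure regret in gain, and divide by $4$ at the end.

*The instance.* Let $N=T/2$. Draw independent uniform signs $s_t,w_t$ for $t\le T$, and independent uniform bits $v_1,\dots,v_N$. Given these, the $Y_t$ are independent with means
$$m_t=\begin{cases}s_t/4+w_tv_t/8,&t\le N,\\ s_t/4+\tfrac34w_t(2v_{t-N}-1),&t>N.\end{cases}$$
Independently, expert 1 is *sharp* with probability $1/17$ and *blunt* otherwise. Only she is told which.

In every round she sees $s_t$. If she is sharp, she also sees $w_t$ and $v_t$ in rounds $t\le N$. Expert 2 sees $w_t$ in rounds $t>N$ and has no other signals.

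Fix an equilibrium. Let $n_s$ and $n_b$ be the expected numbers of rounds $t\le T$ with $I_t=2$, given sharp and blunt respectively. The sharp type can imitate the blunt type exactly. Allowing for the selection $I_{T+1}$, we get
$$n_s\le n_b+1.\tag{3}$$

*The blunt type.* For $t\le N$, the pair $(s_t,Y_t)$ is independent of $v_t$, because $w_t$ is symmetric. So nobody learns anything about $v_t$ before the outcome of round $N+t$.

In each round, given the past and $I_t$, expert 1's belief therefore has expected gain $1/16$. Her report has expected gain at most $1/16$, and expert 2's report at most $0$. The conditional regret is at least $n_b/16$.

*The sharp type.* Her belief is $m_t$ in the first half and $s_t/4$ in the second. The learner's expected gain is at most $\sum_{t\le N}\mathbb Em_t^2=9N/128$ in the first half, and at most $N/16+n_s$ in the second.

For $t\le N$, the six possible values of $m_t$ are at least $1/8$ apart, and each determines $v_t$. Round the published forecast to the nearest such value, and let $\hat v_t$ be the corresponding bit. Let $f$ be the expected fraction of first-half rounds with $\hat v_t\ne v_t$, given sharp.

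In each such round the published forecast is at least $1/16$ from $m_t$. So the conditional regret to expert 1 is at least
$$fN/256-n_s.$$

Expert 2 could forecast $0$ in the first half and $\frac34w_t(2\hat v_{t-N}-1)$ in the second. Given sharp, this has expected total gain $\frac9{16}(1-4f)N$. Apply Lemma 1 with his filtration, condition on the event sharp, and use Jensen's inequality. This shows that the conditional expected gain of his actual beliefs is lower by at most $2\ln17<6$. So the conditional regret to expert 2 is at least
$$\Big(\frac{55}{128}-\frac94f\Big)N-n_s-6.$$

Use the first bound if $f\ge1/8$, and the second otherwise. In either case the conditional regret is at least $N/2048-n_s-6$. Together with (3), this gives
$$4\,\mathrm{Reg}\ \ge\ \frac{16}{17}\cdot\frac{n_b}{16}+\frac1{17}\Big(\frac N{2048}-n_s-6\Big)\ \ge\ \frac1{17}\Big(\frac T{4096}-7\Big).\qquad∎$$

The bound holds even for algorithms that know the instance. From now on, reports are confidential.

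## 4 No-Regret Learning in Every Equilibrium

We now consider Bayesian experts. Our algorithm holds each selection for a long block, so that an expert whose honesty is noticed has already won a whole block. A final lottery, worth half a block, rewards her when it goes unnoticed.

### 4.1 The algorithm

Assume $T\ge\max(8,\ln^4n)$, since otherwise our regret bound is trivial. Set
$$K=\Big\lceil\Big(\frac T{\ln n}\Big)^{1/3}\Big\rceil,\quad \Gamma=\Big\lfloor\frac{T+1}{2K+1}\Big\rfloor,\quad B=2\Gamma,\quad N=KB,\quad \eta=\frac{\sqrt{K\ln n}}{N}.$$
Then $\Gamma\ge1$ and $N\le T$. The algorithm **Block Weights** proceeds as follows.

1. Divide the first $N$ rounds into $K$ blocks of length $B$. Before block $k$, draw $J_k\sim\pi(q)$, where $q$ is the vector of cumulative report scores. Select $J_k$ throughout the block.
2. Draw a round $t\le N$ uniformly. With probability $S(r_{I_t,t},y_t)$, give the next $\Gamma$ selections to $I_t$. Otherwise give them to a uniformly random expert.
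3. Give the remaining selections, at most $2K$ of them, to expert 1.

As in smoothness arguments [Roughgarden 2015], we will add up the experts' incentives for one deviation each, here the deviation to honesty. Total utility is constant, so in equilibrium the deviation payoffs sum to at most that constant.

### 4.2 Detection is rewarded

We start with a single draw. Write $(a_i,b_{-i})$ for the vector $b$ with its $i$th coordinate replaced by $a_i$.

**Lemma 3.** *Let $a\ge b$ coordinatewise. Let $\nu$ be the coordinatewise minimum of the $n+2$ distributions $\pi(a)$, $\pi(b)$ and $\pi(a_i,b_{-i})$ for $i\in[n]$. Then*
$$1-\sum_j\nu_j\ \le\ \sum_i\pi_i(a_i,b_{-i})-1.$$

*Proof.* Generate all $n+2$ draws from one Gumbel vector $Z$. Call $i$ *strong* if $a_i+Z_i>b_j+Z_j$ for all $j\ne i$. This has probability $\pi_i(a_i,b_{-i})$.

Whenever $b\le x\le a$, the maximizer of $x_j+Z_j$ is almost surely strong. So some expert is strong, and if only one is, all the draws agree. They all equal $j$ with probability at most $\nu_j$. Hence $1-\sum_j\nu_j$ is at most the probability that two or more experts are strong. This is at most the expected number of strong experts minus one. ∎

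Now fix a strategy profile, the state, and all seeds. Let $\Lambda$ be the luck over the first $N$ rounds, where the announcements are $z=(J_1,\dots,J_K)$. Only the algorithm's coins remain random. Denote the law of $z$ by

- $\mathcal L_0$ under the given profile,
- $\mathcal L_i$ when expert $i$ alone switches to honesty,
- $\mathcal L_*$ when everyone is honest.

Let $W_i$ be the expected number of blocks that $i$ wins under $\mathcal L_i$.

**Lemma 4.** *There is a nonnegative measure $\mu$ on $[n]^K$, bounded above by each of $\mathcal L_*,\mathcal L_0,\mathcal L_1,\dots,\mathcal L_n$, whose total mass $1-\rho$ satisfies*
$$\sum_iW_i\ \ge\ K+\rho-2K\eta\Lambda.$$

*Proof.* Let $h$ be a prefix of $k<K$ selections. Let $b$ be the vector of scores that the given strategies earn in the first $k$ blocks when the selections are $h$. Let $q^*$ be the honest scores over those blocks, and put $a=q^*+\Lambda\mathbf 1$. Then $a\ge b$.

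Because reports are confidential, a deviation by $i$ does not change $b_{-i}$ once $h$ is given. So the next selection has law $\pi(a)$ under $\mathcal L_*$, law $\pi(b)$ under $\mathcal L_0$, and law $\pi(a_i-\Lambda,b_{-i})$ under $\mathcal L_i$. With $c=e^{-\eta\Lambda}$, we have coordinatewise
$$\pi(a_i-\Lambda,b_{-i})\ge c\,\pi(a_i,b_{-i}).$$

Take $\nu(h)$ from Lemma 3. Define $\mu(\emptyset)=1$ and $\mu(hj)=c\,\mu(h)\,\nu_j(h)$. By induction, $\mu$ is bounded by each of the $n+2$ laws on every prefix.

Next let
$$g_i(h)=\pi_i(a_i-\Lambda,b_{-i})-c\,\pi_i(q^*)\ \ge\ c\big(\pi_i(a_i,b_{-i})-\pi_i(a)\big)\ \ge\ 0.$$
Lemma 3 gives $\sum_ig_i(h)\ge c\,(1-\sum_j\nu_j(h))$. The mass that $\mu$ loses at $h$ is therefore
$$\mu(h)\Big(1-c\sum_j\nu_j(h)\Big)\ \le\ (1-c)\mu(h)+\sum_i\mathcal L_i(h)\,g_i(h).$$

Sum this over all prefixes of length less than $K$. The vector $q^*$ depends only on the length of $h$, so $\sum_{h}\sum_i\mathcal L_i(h)g_i(h)=\sum_iW_i-cK$. Hence $\rho\le(1-c)K+\sum_iW_i-cK$. Finally, $1-c\le\eta\Lambda$. ∎

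### 4.3 Achieving no-regret

**Theorem 2.** *For Bayesian experts with confidential reports, for every distribution of signals and outcomes, every Nash equilibrium under Block Weights satisfies*
$$\mathrm{Reg}=O\big(T^{5/6}(\ln n)^{2/3}\big).$$
*More generally, this holds for every profile in which no expert gains by switching to honesty.*

*Proof.* Keep the state and seeds fixed. Given $z$, let $A_i(z)$ be expert $i$'s total score in the blocks where she is selected. Let $A_i^*(z)$ be her honest score in those blocks. Write
$$A=\sum_iA_i,\qquad A^*=\sum_iA_i^*,\qquad D=\sum_z\mu(z)\big(A^*(z)-A(z)\big).$$

*The lottery.* Given $z$, expert $i$ wins the lottery with probability
$$\frac1N\Big(A_i(z)+\frac{N-A(z)}n\Big).$$
These probabilities sum to one. If $i$ alone switches to honesty, then for the same $z$ her probability changes by $(1-1/n)(A_i^*(z)-A_i(z))/N$.

The new probabilities are nonnegative, and $\mathcal L_i\ge\mu$. So the experts' chances of winning the lottery, each under her own deviation, sum to at least
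$$1-\rho+(1-1/n)D/N.$$

*The incentive constraints.* Steps 1 and 2 award $N+\Gamma$ selections, and step 3 does not depend on play. Take expectations over the state and seeds, and add the $n$ constraints. Lemma 4 gives
$$N+\Gamma\ \ge\ \mathbb E\Big[B\big(K+\rho-2K\eta\Lambda\big)+\Gamma\big(1-\rho+(1-1/n)D/N\big)\Big].$$
Since $B=2\Gamma$, this says
$$\Gamma\,\mathbb E\big[\rho+(1-1/n)D/N\big]\le2N\eta\,\mathbb E\Lambda.$$
Using $\rho\ge0$, $1-1/n\ge1/2$ and $N/\Gamma=2K$, we obtain
$$\mathbb E[N\rho+D]\le8KN\eta\,\mathbb E\Lambda.\tag{4}$$

*The learner's score.* We have $A\ge0$ and $A^*\le N$. So the learner's expected score in the first $N$ rounds, given the state and seeds, satisfies
$$\sum_z\mathcal L_0(z)A(z)\ \ge\ \sum_z\mu(z)A(z)\ \ge\ \sum_z\mathcal L_*(z)A^*(z)-N\rho-D.$$
Honest scores do not depend on $z$, so (1) applies to the last sum. It falls short of the best honest score by at most $\frac98N\sqrt{\ln n/K}$.

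Let $\bar\Lambda=\frac12\ln(n^{K+1}(T+1)^2)$, so that $\mathbb E\Lambda\le\bar\Lambda$. The beliefs $\hat p_{it}$ themselves form a strategy profile. By Lemma 2, the best belief score in the first $N$ rounds exceeds the best honest score by at most $\bar\Lambda$ in expectation. The rounds after $N$ add at most $\Gamma+2K$ to the regret. With (4), this gives
$$\mathrm{Reg}\le\frac98T\sqrt{\frac{\ln n}K}+\big(8K^{3/2}\sqrt{\ln n}+1\big)\bar\Lambda+\frac TK+2K.$$
Since $K\ge T^{1/4}$, we have $\bar\Lambda=O(K\ln n)$. Substituting the value of $K$ completes the proof. ∎

## 5 An Approximately Truthful Algorithm: Tenure

With immutable beliefs, every expert may expect to win, so the deviation payoffs can no longer be added up. We use that confidence instead. If an expert believes she will keep the job once she gets it, then her rivals cannot punish her for getting it.

In this section $S(r,y)=y\ln r+(1-y)\ln(1-r)$, and all beliefs lie in $[\kappa,1-\kappa]$ for a known constant $\kappa\in(0,1/2]$. Write $\ell=\ln(1/\kappa)$.

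### 5.1 The algorithm

Let $T\ge4$. Divide the rounds into $K=\lfloor\sqrt T\rfloor$ blocks, with lengths between $2$ and $2\sqrt T$. Set
$$\eta=T^{-3/4},\quad C=T\ell,\quad \beta=\frac1{enKC},\quad L=KT+1,\quad \lambda=2\ln(L/\beta).$$
Note that $C>2$ and $\lambda=O_\kappa(\ln(nT))$.

Let $R_{ik}$ be the product, over block $k$, of the probabilities that $i$'s reports assigned to the realized outcomes. Let $P_{ik}$ be the same product for her beliefs. Put $x_{ik}=\max(\ln R_{ik},-C)$. Observe that $\ln P_{ik}\ge-C$ always.

The algorithm **Tenure** is Follow the Perturbed Leader [Kalai and Vempala 2005] with a bonus for time in office. It privately draws independent Gumbel variables $Z_i$ as in §2.2, and independent Laplace variables $\xi_{ik}$ with density $e^{-|u|}/2$. Throughout block $k$ it selects $J_k=\arg\max_iQ_{ik}$, where
$$Q_{i1}=Z_i+\xi_{i1},\qquad Q_{i,k+1}=Q_{ik}+x_{ik}+5\lambda\,\mathbf 1[J_k=i]+\xi_{i,k+1}.$$

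The last selection is an ELF lottery [Witkowski et al. 2023]. With $\phi_i=\frac1K\sum_kR_{ik}^{1/C}\in[0,1]$, it is given by
$$\Pr[I_{T+1}=i]=\frac1n\Big(1+\phi_i-\frac1{n-1}\sum_{j\ne i}\phi_j\Big).\tag{5}$$

### 5.2 Approximate truthfulness

**Definition 1.** A plan of expert $i$ is **faithful in block $k$** if $|\ln R_{ik}-\ln P_{ik}|\le\lambda$ for all sequences of outcomes and selections.

We will show by backward induction that undominated plans are faithful. In this subsection, outcomes are distributed according to $P_i$ and the rivals' plans are arbitrary.

**Lemma 5.** *Suppose that $i$'s plan is faithful in blocks $l,\dots,K$. Condition on the outcomes before block $l$ and on all noise used to choose $J_1,\dots,J_l$. If $J_l=i$, then she wins every later block with probability at least $1-1/T$.*

*Proof.* Given the history before block $k$, a rival's plan defines a distribution on the outcomes of that block. So $R_{jk}/P_{ik}$ has conditional mean $1$, and it exceeds $e^\lambda$ with probability at most $e^{-\lambda}$. Also $\Pr[|\xi_{jk}|>\lambda]=e^{-\lambda}$.

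Except with probability $2nKe^{-\lambda}\le1/T$, none of these events occurs in the future. In that case, for every $k\ge l$ and $j\ne i$,
$$x_{jk}\le\ln P_{ik}+\lambda\le x_{ik}+2\lambda.$$
The noise costs her at most another $2\lambda$ per block against any rival. Her bonus is $5\lambda$, so she stays in the lead. ∎

**Lemma 6.** *Suppose that $i$'s plan is faithful in all blocks after $k$. Fix the outcomes through block $k$ and the noise used to choose $J_1,\dots,J_k$. Let $U(x)$ be her expected utility when $x_{ik}$ is replaced by $x$, omitting the term $R_{ik}^{1/C}/(nK)$ of (5). Then, for $x<x'$,*
$$0\le U(x')-U(x)\le KT(x'-x).$$

*Proof.* Run the two games with the same future outcomes and noise. While their selections agree, all their reports agree, and only $i$'s total differs.

If the selections first differ in block $l$, then $i$ is selected under $x'$ and not under $x$. She gains at least two rounds in that block. By Lemma 5, she loses at most one round in expectation over the later blocks. She loses at most one in the lottery, because the retained part of (5) lies in $[0,1]$. Hence $U(x')\ge U(x)$.

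A first difference in block $l$ requires $\xi_{il}$ to fall in an interval of length $x'-x$. So the games differ with probability at most $K(x'-x)/2$. Her utility then changes by at most $T+1\le2T$. ∎

The last step moves probability between outcome sequences. It is a form of the first-order condition used in the theory of market selection [Sandroni 2000; Blume and Easley 2006], and it is where the logarithmic score is essential to our proof.

**Theorem 3.** *Under Tenure, every expert has an undominated plan, and every undominated plan is faithful in every block.*

*Proof.* Plans form a finite-dimensional cube. Against fixed rivals, expected utility is continuous on this cube. So a best response exists, and it is undominated.

Now suppose that a plan of $i$ is not faithful, and let $k$ be the last block in which it fails. Choose a history $h$ at which it fails, consisting of the earlier outcomes and $J_1,\dots,J_k$. Beliefs and Laplace noise have full support, so $h$ has positive probability against every rival profile.

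Let $R$ and $P$ be the distributions on the block's outcome strings given by her plan and her beliefs after $h$. Let the string $v$ minimize $R/P$, and let $v'$ maximize it. Then $R(v)\le P(v)$ and $R(v')\ge P(v')$.

Move mass $\epsilon$ from $R(v')$ to $R(v)$. She can implement the new distribution by reporting its successive conditional probabilities. Leave the rest of her plan unchanged.

Given $h$, the block's outcomes are independent of the algorithm's noise. Moreover, both $x_{ik}$ and the term omitted in Lemma 6 are nondecreasing and $1$-Lipschitz in $\ln R_{ik}$. By Lemma 6, her expected utility given $h$ therefore changes by at least
$$P(v)\,\frac{(R(v)+\epsilon)^{1/C}-R(v)^{1/C}}{nK}\;-\;L\,P(v')\ln\frac{R(v')}{R(v')-\epsilon}.\tag{6}$$

Since $P(v)^{1/C}\ge1/e$ and $C>2$, the right derivative of (6) at $\epsilon=0$ is at least
$$\beta\sqrt{\frac{P(v)}{R(v)}}-L\,\frac{P(v')}{R(v')},$$
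which we read as $+\infty$ if $R(v)=0$. Faithfulness fails at $h$, so $P(v)/R(v)$ or $R(v')/P(v')$ exceeds $e^\lambda=(L/\beta)^2$. Both ratios are at least one, so in either case the derivative is positive.

Expression (6) does not involve the rivals' plans. Hence one small $\epsilon$ gives a strict improvement against all of them, and the plan is dominated. ∎

### 5.3 Achieving no-regret

**Theorem 4.** *For all immutable beliefs in $[\kappa,1-\kappa]$, all profiles of undominated plans, and every fixed outcome sequence, Tenure has logarithmic-score regret*
$$\mathrm{Reg}=O_\kappa\big(T^{3/4}\ln(nT)\big).$$

*Proof.* The cumulative belief scores $q^*_{ik}=\sum_{l\le k}\ln P_{il}$ are now fixed numbers. Let $J_k^*$ maximize $Z_i+q^*_{ik}$. Then
$$\ln P_{J_k^*,k}\ \ge\ \max_i(Z_i+q^*_{ik})-\max_i(Z_i+q^*_{i,k-1}).$$
Summing over $k$ and using (2) gives
$$\mathbb E\sum_k\ln P_{J^*_k,k}\ \ge\ \max_iq^*_{iK}-\frac{\ln n}\eta.$$

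Except with probability $1/T$, all $|\xi_{ik}|\le\lambda$. Theorem 3 then gives $|Q_{ik}-Z_i-q^*_{i,k-1}|\le7K\lambda$ for all $i$ and $k$. Belief scores in one block lie in $[-2\ell\sqrt T,0]$. So $J_k=J_k^*$ whenever $J_k^*$ wins its maximization by more than $\Delta=14K\lambda+2\ell\sqrt T$.

The probability of such a margin is
$$\sum_i\pi_i\big(q^*_{ik}-\Delta,\;q^*_{-i,k}\big)\ \ge\ e^{-\eta\Delta}\ \ge\ 1-\eta\Delta.$$
When $J_k\ne J_k^*$, the belief scores differ by at most $\ell$ per round. In every block, the selected expert's reports score within $\lambda$ of her beliefs. Therefore
$$\mathrm{Reg}\le\frac{\ln n}\eta+T\ell\Big(\eta\Delta+\frac1T\Big)+K\lambda=O_\kappa\big(T^{3/4}\ln(nT)\big).\qquad∎$$

## 6 A Forecasting Competition with a Live Leaderboard

Strategic analyses of forecasting competitions have mostly considered a single simultaneous submission [Witkowski et al. 2023; Frongillo et al. 2021; Monroe et al. 2024]. Real competitions often post standings as they go. We return to Bayesian experts and the quadratic score, and allow any such feedback.

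Divide the $T$ events into $K$ consecutive stages. Before each stage, the organizer posts an arbitrary randomized function of earlier reports and outcomes. Suppose that at most $M$ sequences of posts are possible. For example, posting the top ten names gives $M\le n^{10K}$.

One prize is awarded according to $\pi(q)$, where $q$ is the vector of final report scores. Each expert maximizes her chance of winning it. Let $q^*$ be the vector of final honest scores.

**Theorem 5.** *In every Nash equilibrium,*
$$\mathbb E\,d_{\mathrm{TV}}\big(\pi(q),\pi(q^*)\big)\le2K\eta\ln\big(nM(T+1)^2\big).$$

*Proof.* Let $q^{(k)}$ be the sum of the equilibrium scores in the first $k$ stages and the honest scores afterwards. Thus $q^{(0)}=q^*$ and $q^{(K)}=q$. Fix $k$, and write $a=q^{(k-1)}$ and $b=q^{(k)}$.

Suppose that $i$ switches to honesty at the start of stage $k$, with all coins held fixed. Her final score is $a_i\ge b_i-\Lambda$. Her rivals cannot react before stage $k+1$, so each rival $j$ finishes with at most $\min(a_j,b_j)+\Lambda$. She therefore wins with probability at least
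$$e^{-2\eta\Lambda}\max\big(\pi_i(a),\pi_i(b)\big).$$

Let $d=d_{\mathrm{TV}}(\pi(a),\pi(b))$, so that these maxima sum to $1+d$. Adding the equilibrium constraints gives
$$1\ \ge\ \mathbb E\big[e^{-2\eta\Lambda}(1+d)\big]\ \ge\ 1+\mathbb Ed-4\eta\,\mathbb E\Lambda.$$
Sum over $k$, and apply the triangle inequality and Lemma 2. ∎

Let $\theta_t$ be the probability of $y_t=1$ given everyone's signals through round $t$ and the earlier outcomes. An expert's *accuracy* is $1-\frac1T\sum_t(p_{it}-\theta_t)^2$. She is *$\epsilon$-optimal* if her accuracy is within $\epsilon$ of the best.

**Corollary 1.** *Let $\eta=2\ln(3n/\delta)/(\epsilon T)$. In every Nash equilibrium, the winner is $\epsilon$-optimal with probability at least $1-\delta$, provided that*
$$T\ge\max\Big\{\frac{8\ln(6n/\delta)}{\epsilon^2},\ \frac{12K\ln(3n/\delta)\ln(nM(T+1)^2)}{\epsilon\delta}\Big\}.$$

*Proof.* Up to a term common to all experts, $q_i^*$ is $T$ times $i$'s accuracy plus the martingale $\sum_t(2p_{it}-1)(y_t-\theta_t)$. By the Azuma–Hoeffding inequality, all $n$ martingales end within $\epsilon T/4$ of zero, except with probability $\delta/3$.

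In that case, experts who are not $\epsilon$-optimal trail the top of $q^*$ by at least $\epsilon T/2$. They receive total mass at most $\delta/3$ under $\pi(q^*)$. Theorem 5 adds at most $\delta/3$. ∎

For fixed $n$, $K$, $M$ and $\delta$, the first term dominates as $\epsilon\to0$. It has the same order as the usual bound for honest forecasters.

## 7 Discussion

Several questions remain.

**Optimal rates.** We know no lower bound for confidential reports beyond the usual $\sqrt T$. Both of our algorithms pay for holding selections fixed over long blocks. It is open whether public selections force a polynomially larger regret, or whether a different algorithm avoids this cost.

**Wrong beliefs and the quadratic score.** Faithfulness controls the product of an expert's reported probabilities over a block. It does not control her quadratic score on every sequence, so we have no quadratic analogue of Theorem 4. If the outcomes are actually drawn from some expert's belief $P_i$, then Theorem 4 and Pinsker's inequality do give $\mathbb E\sum_t(r_{I_t,t}-p_{it})^2=O_\kappa(T^{3/4}\ln(nT))$.

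**Communication and preferences.** Theorem 2 allows any exogenous correlation among the experts, but no private messages during play. It also uses the fact that all experts value all rounds equally, which makes the game constant-sum. We do not know how far either assumption can be relaxed.

## References

- N. Al-Najjar and J. Weinstein. 2008. Comparative testing of experts. *Econometrica*.
- R. Bell and T. Cover. 1980. Competitive optimality of logarithmic investment. *Mathematics of Operations Research*.
- A. Blum and M. Hardt. 2015. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- L. Blume and D. Easley. 2006. If you're so smart, why aren't you rich? *Econometrica*.
- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. 2019. Multi-armed bandit problems with strategic arms. *COLT*.
- N. Cesa-Bianchi and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
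- Y. Chen, S. Dimitrov, R. Sami, D. Reeves, D. Pennock, R. Hanson, L. Fortnow and R. Gonen. 2010. Gaming prediction markets: Equilibrium strategies with a market maker. *Algorithmica*.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. 2015. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. 2020. No-regret and incentive-compatible online learning. *ICML*.
- R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. 2021. Efficient competitions and online learning with strategic forecasters. *EC*. arXiv:2102.08358.
- R. Frongillo, M. Lladser, A. Thilagar and B. Waggoner. 2023. Forecasting competitions with correlated events. arXiv:2303.13793.
- A. Kalai and S. Vempala. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*.
- T. Kleine Buening, A. Saha, C. Dimitrakakis and H. Xu. 2024. Strategic linear contextual bandits. *NeurIPS*.
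- J. Komiyama, N. Mehta and A. Mortazavi. 2025. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483.
- M. Monroe, A. Thilagar, M. Hsu and R. Frongillo. 2024. Hedging and approximate truthfulness in traditional forecasting competitions. arXiv:2409.19477.
- M. Pai, A. Roth and J. Ullman. 2016. An antifolk theorem for large repeated games. *ACM Transactions on Economics and Computation*.
- T. Roughgarden. 2015. Intrinsic robustness of the price of anarchy. *Journal of the ACM*.
- T. Roughgarden and O. Schrijvers. 2017. Online prediction with selfish experts. *NeurIPS*.
- A. Sandroni. 2000. Do markets favor agents able to make accurate predictions? *Econometrica*.
- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock and A. Krause. 2023. Incentive-compatible forecasting competitions. *Management Science*. arXiv:2101.01816.
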